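# What Conditioning Gains, and What It Costs, in Gaussian Graphical Model Selection with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Frot, Jostins and McVean proposed learning a Gaussian graphical model with latent variables conditionally on $m$ observed inputs. Their simulations suggest that conditioning accommodates more latent variables, and their consistency theorem requires a sample size linear in $m$. We determine how far both statements can be improved for recovery of the graph. We consider the worst case over well-conditioned models in which the graph on the $p$ outputs has degree at most $d$, edge weights are bounded away from zero, few inputs act directly on the outputs, and the inputs influence every latent direction.

Conditioning exactly doubles the leverage that the latent subspace may have on an output, from $1/(4d+2)$ to $1/(2d+1)$. Below the first threshold, the required sample size is logarithmic in $m$. Between the thresholds it is $(1+o(1))m$ for fixed inputs and for Gaussian inputs with unrestricted covariance. For well-conditioned Gaussian inputs it grows like $\sqrt m$, and is of exact order $\sqrt{m\log p}$ in the part of this range with leverage below $1/(2d+2)$. The lower bounds assume that $d$ is even, that the minimal edge weight and input strength are small enough constants, and that $m$ is large compared with the other dimensions. The matching upper bounds use exhaustive search.

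## 1 Introduction

Unobserved variables are a basic obstacle to graphical model selection. They create dependence between variables that share no edge, and when there are too many of them no sample size can reveal the graph. One remedy is to measure further variables, called inputs, and to model the variables of interest conditionally on them.

Genetics provides the leading example. Genetic variants influence many of the unmeasured processes that confound a network of molecular traits, so they carry information about those processes. However, that information is spread over a very large number of variants, each with a tiny effect. It is natural to ask how much extra confounding the inputs let us remove, and how many samples this takes.

Chandrasekaran et al. (2012) handled latent variables by writing the precision matrix as a sparse matrix minus a low-rank one. Frot, Jostins and McVean (2015), henceforth FJM, extended this approach to conditional random fields. In their simulations, the conditional estimator copes with more latent variables than its competitors. Their theorem does not exhibit this gain, since its incoherence condition already makes the graph identifiable from a conditional precision matrix alone. It does exhibit a cost, as the sample size must grow linearly with the number of inputs.

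Here, we quantify both the gain and the cost, and show that they are tied together. Let $b$ be the reciprocal of the largest leverage of the latent subspace. If each latent variable acts evenly on its own block of outputs, $b$ is the size of the smallest block. For graphs of even degree $d$, and under the assumptions stated in Sections 2 and 3, there are three regimes.

- For $b>4d+2$, the effect of the inputs on the latent variables is not needed, and the sample size is logarithmic in $m$.
- For $2d+1<b<4d+2$, the graph is identifiable, but in the worst case only through that effect. Every method then needs polynomially many samples in $m$.
- For $b\le 2d+1$, identifiability fails however many inputs there are.

In the middle regime, the exponent depends on whether the inputs are modelled. FJM make no distributional assumption about them. We show that about $m$ samples are then necessary and sufficient, so their linear dependence cannot be improved in this regime. If the inputs are Gaussian with an unknown but well-conditioned covariance, the dependence drops to $\sqrt m$.

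## 2 Problem Statement

### 2.1 Setup

We observe $n$ samples of inputs $Y_Z\in\mathbb R^m$ and outputs $Y_X\in\mathbb R^p$, stored as the rows of matrices $Z$ and $X$. After the latent variables are marginalised, the model of FJM is

$$
Y_X\mid Y_Z\sim\mathcal N\big(-K^{-1}\Theta^TY_Z,\;K^{-1}\big),\qquad K=S_X^*-L_X^*\succ0,\qquad \Theta=S^*_{ZX}-L^*_{ZX}. \tag{2.1}
$$

The off-diagonal entries of $S_X^*$ encode the graph, and $S_{ZX}^*$ contains the direct effects of the inputs. In terms of the parameters involving the latent variables $H$,

$$L_X^*=M_{XH}M_H^{-1}M_{XH}^T,\qquad L^*_{ZX}=M_{ZH}M_H^{-1}M_{XH}^T .$$

Let $P$ be the orthogonal projection onto the range of $L_X^*$, which we call the *latent subspace*. Then $L_X^*\succeq0$ and $L_{ZX}^*=L_{ZX}^*P$. Conversely, any pair with these two properties and $K\succ0$ arises from $h=\operatorname{rank}L_X^*$ latent variables.

We distinguish three designs.

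- **(F)** $Z$ is an arbitrary fixed matrix, and $\Gamma=Z^TZ/n$.
- **(G)** The rows of $Z$ are independent $\mathcal N(0,\Gamma)$, with $\Gamma\succ0$ unknown.
- **(W)** As in (G), with $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$.

For $J\subseteq[m]=\{1,\dots,m\}$, put

$$
\Gamma_{|J}=\Gamma-\Gamma_{\cdot J}\Gamma_{JJ}^{+}\Gamma_{J\cdot},\qquad \Sigma_J=K^{-1}+K^{-1}\Theta^T\Gamma_{|J}\Theta K^{-1}.
$$

These are the second-moment matrices of the inputs and outputs after adjusting for the inputs in $J$. Both decrease as $J$ grows, and $\Sigma_{[m]}=K^{-1}$.

Fix integers $d,s\ge1$ and $m,p\ge2$, and reals $b,\kappa\ge1$ and $\theta,\sigma\in(0,1]$. Our assumptions are as follows.

- **(A1)** $S_X^*\preceq\kappa I$ and $\Sigma_\emptyset\preceq\kappa I$.
- **(A2)** Each row of $S_X^*$ has at most $d$ non-zero off-diagonal entries, each of magnitude at least $\theta$.
- **(A3)** The set $J^*$ of non-zero rows of $S_{ZX}^*$ has size at most $s$.
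- **(A4)** The leverages satisfy $\max_iP_{ii}\le1/b$.
- **(A5)** ${L_{ZX}^*}^T\Gamma_{|J}L_{ZX}^*\succeq\sigma^2P$ whenever $|J|\le2s$.

When the leverages are equal they all equal $h/p$, so (A4) allows up to $p/b$ latent variables. Assumption (A5) says that the inputs move every latent direction, even after adjusting for any $2s$ of them. It does not require any single input to have a noticeable effect.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms.

### 2.2 Goal

Our target is the graph of $S_X^*$. There are two questions.

- *Identifiability*: for which $b$ does the distribution of the data determine the graph?
- *Sample complexity*: how large is $n^*$, the least integer such that for every $n\ge n^*$ some estimator recovers the graph with probability at least $0.95$, uniformly under (A1)–(A5)?

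Estimators may depend on $d,s,b,\kappa,\theta,\sigma$. Our upper bounds also recover the signs of the edges, while our lower bounds hold for the unsigned graph.

### 2.3 Previous Work

#### Low-Rank Plus Sparse Decomposition

Chandrasekaran et al. (2011, 2012) and FJM control the product of two quantities. The first, $\xi$, is the largest entry of a matrix of unit spectral norm in the tangent space at the low-rank part. The second, $\mu$, is the largest spectral norm of a matrix with entries in $[-1,1]$ and the same support as the sparse part. FJM assume a bound of the form $\xi\mu\le\mathcal C^2/6$, together with conditions on the Fisher information and on the smallest signals. With their other parameters fixed, they need $n\gtrsim(p+m)/\xi^4$.

Hsu et al. (2011) weakened the incoherence condition. For the outputs alone, their noiseless recovery guarantee holds when $b>8(d+1)$. More recently, Peng and Shen (2026) proved minimax lower bounds for latent variable graphical models without inputs. It is also known that a given subspace makes sparse errors easier to correct (Candès and Tao, 2005; Chiang et al., 2016). In our problem, that subspace has to be learned from many weak inputs, some of which also act directly.

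#### Dense Signals in High-Dimensional Regression

The variance explained by $m$ isotropic covariates can be detected and estimated from order $\sqrt m$ samples (Verzelen and Villers, 2010; Ingster et al., 2010; Dicker, 2014). Unknown covariance makes this harder (Verzelen and Gassiat, 2018), and Kong and Valiant (2018) proved a linear lower bound when the covariance is unrestricted. Our lower bounds use these phenomena. The new step is an explicit pair of graphs that can be told apart only through explained variance, and that exists for every $b<4d+2$.

Our estimators also borrow familiar devices: searching over invalid instruments (compare Kang et al., 2016), split-sample cross-products (Angrist and Krueger, 1995), and estimation by pairwise tests (Le Cam, 1973). We are not aware of earlier results giving the exact gain from conditioning in (2.1), or its cost in samples.

### 2.4 Suggested Estimators

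Let $Q^*=I-P$. If $J\supseteq J^*$, then $\Gamma_{|J}S^*_{ZX}=0$, so

$$
\Sigma_J=K^{-1}+K^{-1}F_JK^{-1},\qquad F_J={L^*_{ZX}}^T\Gamma_{|J}L^*_{ZX}=PF_JP. \tag{2.2}
$$

Since $S_X^*Q^*=KQ^*$, it follows that

$$
\Sigma_JS_X^*Q^*=Q^*\qquad\text{for every }J\supseteq J^*. \tag{2.3}
$$

This identity does not involve $L^*_{ZX}$, which therefore need not be estimated.

Let $\Pi_J$ project onto the column space of $Z_J$, and put

$$\hat\Sigma_J=\frac{X^T(I-\Pi_J)X}{n-\operatorname{rank}Z_J}.$$

A *candidate* is a triple $\alpha=(S,Q,J)$ in which:

- $S$ is symmetric, satisfies (A2) and has $\|S\|\le\kappa$;
- $Q$ is an orthogonal projection with $\min_iQ_{ii}\ge1-1/b$;
- $|J|\le s$.

Given a tolerance $\delta\in(0,1)$, a candidate is *feasible* if

$$
\|(\hat\Sigma_{J'}S-I)Q\|\le\delta\qquad\text{for all }J'\supseteq J\text{ with }|J'|\le2s. \tag{2.4}
$$

**Estimator 1** returns the signed graph of any feasible candidate.

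**Estimator 2** does the same, but also imposes the inequality in (2.4) for $J'=[m]$. This is possible only when $n>\operatorname{rank}Z$.

**Estimator 3** replaces that extra constraint by tests, and can be used when $n\ll m$. Split the data into three parts of size $n_0=\lfloor n/3\rfloor$, denoted $(Z^{(k)},X^{(k)})$.

1. From the first part, compute the feasible candidates and the least-squares coefficients $\hat\beta_J$ of $X$ on $Z_J$, for $|J|\le s$.

2. Form a finite list. If $b>2d+2$, keep one feasible candidate per signed graph. Otherwise, keep one per signed graph and per cell of a grid of mesh $\delta$ on the entries of $S$.

3. For each $\alpha=(S,Q,J)$ in the list and $k=2,3$, compute
$$\hat B_\alpha^{(k)}=n_0^{-1}\,{Z^{(k)}}^T\big(X^{(k)}-Z_J^{(k)}\hat\beta_J\big)S.$$

4. Suppose that the signed graphs of $\alpha$ and $\alpha'=(S',Q',J')$ differ in a non-empty set $R$ of rows. Define
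$$
y_j=\frac{Q(S-S')e_j}{\|Q(S-S')e_j\|},\qquad T(\alpha,\alpha')=\frac1{|R|}\sum_{j\in R}\big\langle\hat B^{(2)}_\alpha y_j,\hat B^{(3)}_\alpha y_j\big\rangle .
$$

5. Return the signed graph of any $\alpha$ with $T(\alpha,\alpha')\le2\tau$ for all such $\alpha'$. The threshold $\tau$ is specified in the proof.

Candidate $\alpha$ predicts that $y_j^TSY_X$ depends on no input outside $J$. The rival $\alpha'$ supplies the directions in which this prediction is checked. Each estimator returns the empty graph if no candidate qualifies.

## 3 Theoretical Analysis

Proofs are given in the supplementary materials. The positive results hold for all parameter values allowed in Section 2.1. The negative results need a class large enough to contain our examples:

$$
\begin{gathered}
d\text{ is even},\quad p\ge4d+2,\quad m\ge4s,\quad\kappa\ge4,\quad\sigma\le\tfrac14,\quad b\ne4d+2,\\
\theta\le\theta_0:=\frac{\min\{1,\,|(4d+2)/b-1|\}}{8d+4}.
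\end{gathered}\tag{L}
$$

For odd $d\ge3$, they apply with $d-1$ in place of $d$.

### 3.1 Identifiability

**Theorem 1 (Conditioning doubles the admissible leverage).**

(a) *In each design, the graph is identifiable under (A1)–(A4) if $b>4d+2$, and under (A1)–(A5) if $b>2d+1$.*

(b) *Assume (L) and take $\Gamma=I$. If $b<4d+2$, the graph is not identifiable under (A1)–(A4). For Gaussian inputs, it is not determined by the distribution of the outputs even under (A1)–(A5).*

(c) *Assume (L) and take $\Gamma=I$. If $b\le2d+1$, the graph is not identifiable under (A1)–(A5).*

The factor of two has a simple source. The difference between two competing sparse matrices has at most $2d+1$ non-zero entries per row. Without (A5), the two models may use different latent subspaces, and each subspace can conceal half of that difference. With (A5), they must use the same one.

### 3.2 Sample Complexity

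**Theorem 2 (Upper bounds).** *With suitable $\delta$ and $\tau$, the signed graph is recovered with probability at least $0.95$ in each of the following cases.*

(a) *Assume (A1)–(A4) and $b>4d+2$. In every design, Estimator 1 succeeds if*
$$n\ge C_\kappa\,\frac{p+s\log m}{\theta^2\,(1-(4d+2)/b)^2}.$$

(b) *Assume (A1)–(A5) and $b>2d+1$. In every design, Estimator 2 succeeds if*
$$n\ge m+C_{\kappa,\sigma}\,\frac{p+s\log m}{\theta^2\,(1-(2d+1)/b)}.$$

(c) *Assume (A1)–(A5) and $b>2d+1$. Let $\ell=\log p$ if $b>2d+2$, and $\ell=p\log p$ otherwise. In design (W), Estimator 3 succeeds if*
$$n\ge C_{\kappa,\sigma,\theta,d,b}\,\big(p+s\log m+\ell+\sqrt{m\ell}\,\big).$$

**Theorem 3 (Lower bounds).** *Assume (L) and $m\ge C(p+s)^3$, with $C$ a sufficiently large absolute constant. In each of the following cases, every estimator errs with probability greater than $0.05$ on some model satisfying (A1)–(A5).*

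(a) *Any of the three designs, with $n\le(s/3)\log m$.*

(b) *Design (F), with $b<4d+2$ and any prescribed $Z$ of rank $n$, where $C's\log m\le n\le m$ and $C'$ is an absolute constant.*

(c) *Design (G), with $b<4d+2$ and $n\le m-1$.*

(d) *Design (W), even with $\Gamma=I$ known, with $b<4d+2$ and*
$$n^2\le\frac m5\log\Big(2\Big\lfloor\frac p{4d+2}\Big\rfloor\Big).$$

Together, the three theorems give the following picture.

**Corollary 4.** *Assume (L) and $m\ge C(p+s)^3$. With constants depending only on $d,b,\kappa,\theta,\sigma$, the sample complexity is as follows.*

| Range of $b$ | Designs (F) and (G) | Design (W) |
|---|---|---|
| $b>4d+2$ | $s\log m\lesssim n^*\lesssim p+s\log m$ | $s\log m\lesssim n^*\lesssim p+s\log m$ |
| $2d+2<b<4d+2$ | $n^*=m+O(p+s\log m)$ | $n^*\asymp\sqrt{m\log p}$ |
| $2d+1<b\le2d+2$ | $n^*=m+O(p+s\log m)$ | $\sqrt{m\log p}\lesssim n^*\lesssim\sqrt{mp\log p}$ |
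| $b\le2d+1$ | $n^*=\infty$ | $n^*=\infty$ |

We now compare these results with the theorem of FJM.

First, their incoherence condition lies in the top row. The tangent space contains $e_1v^T$ for every $v$ in the latent subspace, so $\xi^2\ge\max_iP_{ii}$. A vertex of degree $d$ gives $\mu^2\ge d+1$. Hence $\xi\mu\le1/6$ implies (A4) with $b=36(d+1)$. Each column of $S^*_{ZX}$ has at most $\mu^2$ non-zero entries, so $|J^*|\le p\mu^2$. Under (A1)–(A2), Theorem 2(a) therefore replaces their linear dependence on $m$ by a logarithmic one, as far as the graph is concerned. It needs no irrepresentability condition, no lower bound on the latent singular values and no further assumption on the design.

Second, the linear dependence is unavoidable as soon as the inputs are needed for identification. The obstruction is not collinearity, since Theorem 3(b) covers the orthogonal design with $n=m$ and $\Gamma=I$. Nor is it caused by letting the parameters depend on $Z$, as Theorem 3(c) shows.

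Finally, asking for a conditional guarantee has a price of its own. Take standard Gaussian inputs in the second row of the table, with $\sqrt{m\log p}\ll n\le m$. Almost every realised $Z$ has rank $n$, so no estimator has a uniform guarantee conditionally on it. Yet Estimator 3 has a uniform guarantee on average over $Z$. Robins and Ritov (1997) discuss a related conflict between conditional and unconditional inference.

## 4 The Convex Estimator

Our estimators are not computationally practical. We now show that, with enough samples, the estimator of FJM also reaches into the middle regime.

Let $S$ and $L$ be the $(p+m)\times p$ matrices obtained by stacking $S_X$ on $S_{ZX}$ and $L_X$ on $L_{ZX}$. Their estimator minimises the negative log-likelihood per sample plus $\lambda_n(\gamma\|S\|_1+\|L\|_*)$, subject to $S_X-L_X\succ0$ and $L_X\succeq0$. The deterministic part of the next statement is a case of the recovery theorem of Hsu et al. (2011). Our contribution here is its combination with Theorem 1(b).

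**Proposition 5.** *Fix a model satisfying (A4) in design (G). Suppose that $S^*$ has at most $d+1$ non-zero entries per row and at most $k$ per column. Let $L^*=U\Lambda V^T$ be a thin singular value decomposition, and let $\omega$ be the largest row norm of $U$. Assume that*

$$\sqrt{(d+1)/b}+\omega\sqrt k<1/\sqrt2 .\tag{4.1}$$

*If $\gamma=1/(2\sqrt{k(d+1)})$, $\lambda_n\to0$ and $n\lambda_n\to\infty$, then the estimator converges in probability to $(S^*,L^*)$ as $n\to\infty$.*

Assume (L) and $2d+2<b<4d+2$. Supplement B constructs two models with different graphs and the same output distribution. In them, we may take $\Gamma=t^{-2}I$ and input loadings $u=t\mathbf 1/\sqrt m$. Then $k=d+1$ and $\omega^2\le\max(1/m,1/t^2)$, so (4.1) holds for large $m$ and $t$. The parameter $t$ only changes the units of the inputs. After thresholding at $\theta/2$, the convex estimator thus recovers both graphs, which no method based on the outputs alone can do.

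## 5 Discussion

For even degree and under our assumptions, conditioning doubles the amount of confounding that can be removed in the worst case. The first half of this range costs a number of samples logarithmic in the number of inputs. The second half costs polynomially many, with exponent one for unmodelled inputs and one half for well-conditioned Gaussian inputs.

Several questions remain. We have not settled the boundary $b=4d+2$, the exact thresholds for odd $d$, or the dependence on $p$ in design (W) when $2d+1<b\le2d+2$. The bounds in the top row of Corollary 4 match only when $p\lesssim s\log m$. Our results concern the graph over the outputs, whereas FJM also recover the direct effects and the rank. They are worst-case results, and particular latent subspaces can be much more favourable. Finally, we do not know whether the rate $\sqrt{m\log p}$ can be attained in polynomial time.

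## Supplementary Materials

Write $D=2d+1$. The constant $C$ may change from line to line.

We use two standard inequalities (Vershynin, 2018, Theorems 4.6.1 and 6.2.1). Each holds with probability at least $1-2e^{-t}$. First, if $G$ is a $\nu\times q$ standard Gaussian matrix, then

$$
\Big\|\frac{G^TG}\nu-I\Big\|\le C\Big(\sqrt{\frac{q+t}\nu}+\frac{q+t}\nu\Big),\qquad\text{and hence}\qquad\|G\|\le C\sqrt{\nu+q+t}. \tag{S.1}
$$

Second, let $(z_i,\rho_i)$, $i\le\nu$, be independent copies of a centred Gaussian vector whose covariance has norm at most $a$. For any fixed matrix $M$,

$$
\Big|\frac1\nu\sum_iz_i^TM\rho_i-\mathbb E\,z_1^TM\rho_1\Big|\le Ca\Big(\|M\|_F\sqrt{\frac t\nu}+\|M\|\frac t\nu\Big). \tag{S.2}
$$

### A. Upper Bounds

#### A.1 Three lemmas

**Lemma A.1.** *Let $Q_1,Q_2$ be orthogonal projections with diagonal entries at least $1-1/b$.*

(a) *If $x$ has at most $k$ non-zero entries, then $\|Q_1x\|^2\ge(1-k/b)\|x\|^2$.*

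(b) *Let $\Delta$ be symmetric with at most $k<b/2$ non-zero entries per row, and put $r=\max_j\|\Delta e_j\|$. Then*
$$\|\Delta\|\le\sqrt k\,r,\qquad r\le\frac{\sqrt2\,\|Q_1\Delta Q_2\|}{1-2k/b}.$$

*Proof.* (a) The principal submatrix of $I-Q_1$ on the support of $x$ is positive semi-definite with trace at most $k/b$. Its norm is therefore at most $k/b$.

(b) The Cauchy–Schwarz inequality in each row gives
$$\|\Delta x\|^2\le k\sum_{i,j}\Delta_{ij}^2x_j^2\le kr^2\|x\|^2.$$
For a column $j$ attaining $r$, part (a) gives
$$
r\sqrt{1-k/b}\le\|Q_1\Delta e_j\|\le\|Q_1\Delta Q_2\|+\|\Delta\|\,\|(I-Q_2)e_j\|\le\|Q_1\Delta Q_2\|+r\sqrt{k/b}.
$$
To conclude, use $\sqrt{1-x}-\sqrt x\ge(1-2x)/\sqrt2$ for $0\le x\le1/2$. ∎

**Lemma A.2.** *Assume (A1) and $n\ge C_\kappa(p+s\log m)/\delta^2$. Each of the following holds with probability at least $0.99$.*

(a) *$\|\hat\Sigma_J-\Sigma_J\|\le\delta/\kappa$ for all $|J|\le2s$.*

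(b) *$\|\hat\Sigma_{[m]}-K^{-1}\|\le\delta/\kappa$, provided that $n-m\ge C_\kappa p/\delta^2$.*

(c) *For Gaussian designs, $\|\Gamma_{JJ}^{1/2}(\hat\beta_J-\beta_J)\|\le\delta/\kappa$ for all $|J|\le s$, where $\beta_J$ is the population regression coefficient.*

*Proof.* There are at most $(m+1)^{2s}$ sets $J$. In (a) and (c) we apply (S.1) with $t=Cs\log m$ and take a union bound. In (b) we take $t$ constant.

For a Gaussian design, $X=Z_J\beta_J+E$, where $E$ is independent of $Z_J$ and has independent $\mathcal N(0,\Sigma_J)$ rows. Thus $(n-|J|)\hat\Sigma_J$ is Wishart with $n-|J|$ degrees of freedom and scale $\Sigma_J\preceq\kappa I$. This gives (a) and (b).

The matrix in (c) is distributed as $(G^TG)^{-1/2}G'\Sigma_J^{1/2}$, for independent standard Gaussian matrices of sizes $n\times|J|$ and $|J|\times p$. By (S.1), its norm is at most $C\sqrt{\kappa(p+s+t)/n}$.

For a fixed design, write $X=M+E$ with $M=-Z\Theta K^{-1}$, and expand $X^T(I-\Pi_J)X$.

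- The mean term is $M^T(I-\Pi_J)M=n(\Sigma_J-K^{-1})$.
- The noise term is Wishart with $n-\operatorname{rank}Z_J$ degrees of freedom and scale $K^{-1}$.
- The cross term $M^T(I-\Pi_J)E$ is distributed as $\sqrt n(\Sigma_J-K^{-1})^{1/2}GK^{-1/2}$, with $G$ standard Gaussian of size $p\times p$. Its norm is at most $C\kappa\sqrt{n(p+t)}$.

Dividing the mean term by $n-\operatorname{rank}Z_J$ rather than $n$ changes it by at most $C\kappa s/n$. This proves (a). For $J=[m]$ only the noise term remains, which proves (b). ∎

For a candidate $\alpha=(S,Q,J)$, define

$$e_\alpha(y)=y^TS(\Sigma_J-K^{-1})Sy.$$

This is the variance of $y^TSY_X$ explained by the inputs after adjusting for those in $J$.

**Lemma A.3.** *Assume (A1)–(A4) and the event of Lemma A.2(a). Then $(S_X^*,Q^*,J^*)$ is feasible. Let $\alpha=(S,Q,J)$ be any feasible candidate and $y$ a unit vector in the range of $Q$. Put $\Delta=S-S_X^*$ and $w=K^{-1}Sy$. Then:*

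(a) $\|Q\Delta Q^*\|\le2\kappa\delta$;

(b) $\|\Delta y\|\le2\kappa\delta+2\kappa^3\|Pw\|$;

(c) $e_\alpha(y)\le2\kappa\delta+\|\Delta\|$;

(d) *under (A5), $\sigma^2\|Pw\|^2\le e_\alpha(y)$ and $\sigma^2\|Pw\|\le\kappa\|(\Sigma_{J\cup J^*}-K^{-1})Sy\|$.*

*Proof.* Feasibility of the true candidate follows from (2.3). Every feasible candidate satisfies

$$\|(\Sigma_{J'}S-I)Q\|\le2\delta\qquad\text{for all }J'\supseteq J\text{ with }|J'|\le2s. \tag{A.1}$$

Write $\Sigma=\Sigma_{J\cup J^*}$ and $F=F_{J\cup J^*}$. By (A1), the matrices $K$, $L_X^*$, $S_X^*$ and $\Sigma-K^{-1}$ all have norm at most $\kappa$.

(a) By (2.3), $Q\Delta Q^*=(QS\Sigma-Q)S_X^*Q^*$. Now apply (A.1).

(b) By (2.2), $\Sigma Sy=w+K^{-1}FPw$. Moreover, $K^{-1}F=(\Sigma-K^{-1})K$ has norm at most $\kappa^2$. Hence $\|y-w\|\le2\delta+\kappa^2\|Pw\|$. The claim follows from
$$\Delta y=Kw-S_X^*y=S_X^*(w-y)-L_X^*Pw.$$

(c) Taking $J'=J$ in (A.1) gives $y^TS\Sigma_JSy\le y^TSy+2\kappa\delta$. Expanding $(w-y)^TK(w-y)\ge0$ and using $K\preceq S_X^*$ gives
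$$y^TSK^{-1}Sy\ge2y^TSy-y^TS_X^*y.$$
Subtracting, we obtain $e_\alpha(y)\le2\kappa\delta-y^T\Delta y$.

(d) We have $\Sigma_J\succeq\Sigma$ and $F=PFP\succeq\sigma^2P$. Therefore
$$e_\alpha(y)\ge w^TFw\ge\sigma^2\|Pw\|^2,\qquad\sigma^2\|Pw\|\le\|Fw\|=\|K(\Sigma-K^{-1})Sy\|.\qquad∎$$

#### A.2 Proofs of Theorem 2(a), Theorem 2(b) and Theorem 1(a)

For any candidate, $\Delta=S-S_X^*$ has at most $D$ non-zero entries per row. Both matrices satisfy (A2), so their signed graphs coincide whenever $\|\Delta\|_\infty<\theta$.

Suppose that $b>2D$. Lemmas A.1(b) and A.3(a) give
$$\|\Delta\|_\infty\le\frac{2\sqrt2\,\kappa\delta}{1-2D/b}.$$
Taking $\delta=\theta(1-2D/b)/(3\kappa)$ in Lemma A.2 proves Theorem 2(a).

For Theorem 2(b), work also on the event of Lemma A.2(b). The true candidate satisfies the extra constraint, by (2.3). Any feasible candidate satisfying it has $\|(K^{-1}S-I)Q\|\le2\delta$, and hence
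$$\|(\Sigma_{J\cup J^*}-K^{-1})SQ\|\le4\delta.$$
Lemma A.3(b) and (d) then give $\|\Delta Q\|\le10\kappa^4\delta/\sigma^2$. Since $\Delta$ is symmetric, Lemma A.1(a) applied to its columns gives
$$\|\Delta\|_\infty\le\frac{10\kappa^4\delta}{\sigma^2\sqrt{1-D/b}}.$$
It suffices to take $\delta=\theta\sigma^2\sqrt{1-D/b}/(11\kappa^4)$.

For Theorem 1(a), note that the distribution of the data determines every $\Sigma_J$. Given two models with the same distribution, apply the arguments above with $\hat\Sigma_J=\Sigma_J$ and $\delta=0$. The true candidate of one model satisfies all the constraints of the other, so $\Delta=0$. ∎

#### A.3 Proof of Theorem 2(c)

Constants may now depend on $\kappa,\sigma,\theta,d,b$. Put

$$\eta=\theta\sqrt{1-D/b},\qquad\tau=\frac{\sigma^2\eta^2}{64\kappa^7}.$$

We condition on the first part of the data, and assume that the events of Lemma A.2(a) and (c) hold for it. The list and the directions $y_j$ are then fixed.

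*Step 1: the list contains an accurate candidate.* Let $\alpha_0$ be the member with the true signed graph, taken from the grid cell of $S_X^*$ when a grid is used. Write $S^0$ for its matrix and $\Delta_0=S^0-S_X^*$. The two matrices have the same graph, so $\Delta_0$ has only $d+1$ non-zero entries per row at most.

If $b>2d+2$, Lemmas A.1(b) and A.3(a) give $\|\Delta_0\|\le C\delta$. Otherwise, the grid gives $\|\Delta_0\|\le(d+1)\delta$. We can therefore fix a constant $\delta$ so small that

$$\|\Delta_0\|+2\kappa\delta\le\eta/2,\qquad\kappa\big(2\kappa\delta+\|\Delta_0\|+\delta^2\big)\le\tau. \tag{A.2}$$

*Step 2: the means of the statistics are separated.* For $\alpha=(S,Q,J)$ and a fresh observation, let
$$\rho_\alpha=S\big(Y_X-\hat\beta_J^T(Y_Z)_J\big),\qquad B_\alpha=\mathbb E\,Y_Z\rho_\alpha^T.$$
The covariance of $\rho_\alpha$ has norm at most $\kappa^3+1$. By independence of the second and third parts,
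$$\mathbb E\,T(\alpha,\alpha')=|R|^{-1}\sum_{j\in R}\|B_\alpha y_j\|^2.$$

The vector $\mathbb E[Y_X\mid Y_Z]-\beta_J^T(Y_Z)_J$ is uncorrelated with $(Y_Z)_J$ and has covariance $\Sigma_J-K^{-1}$. For a unit vector $y$, it follows that
$$\|\Gamma^{-1/2}B_\alpha y\|^2=\operatorname{Var}\mathbb E[y^T\rho_\alpha\mid Y_Z]=e_\alpha(y)+\|\Gamma_{JJ}^{1/2}(\hat\beta_J-\beta_J)Sy\|^2 .$$
In design (W), this gives

$$e_\alpha(y)/\kappa\le\|B_\alpha y\|^2\le\kappa\,(e_\alpha(y)+\delta^2). \tag{A.3}$$

For any tested pair and any $j\in R$, the vector $(S-S')e_j$ has norm at least $\theta$ and at most $D$ non-zero entries. By Lemma A.1(a), $\|Q(S-S')e_j\|\ge\eta$. Thus $y_j$ is well defined, and the matrix $\Phi$ with columns $y_j$ satisfies

$$\|\Phi\|\le\|S-S'\|/\eta\le2\kappa/\eta. \tag{A.4}$$

Let $\alpha=(S,Q,J)$ be a member of the list with a wrong signed graph. Lemma A.3(c), (A.2) and (A.3) give
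$$\mathbb E\,T(\alpha_0,\alpha)\le\tau.$$
For the directions used in the reverse statistic $T(\alpha,\alpha_0)$,
$$\|(S-S_X^*)y_j\|\ge e_j^T(S-S^0)y_j-\|\Delta_0\|=\|Q(S-S^0)e_j\|-\|\Delta_0\|\ge\eta-\|\Delta_0\|.$$
Lemma A.3(b) and (A.2) yield $\|PK^{-1}Sy_j\|\ge\eta/(4\kappa^3)$. By Lemma A.3(d) and (A.3),
$$\mathbb E\,T(\alpha,\alpha_0)\ge4\tau .$$

It remains to show that these two statistics lie within $\tau$ of their means, simultaneously for all wrong $\alpha$. Then $\alpha_0$ qualifies and no wrong candidate does.

*Step 3: concentration.* By (S.1) and a union bound, with probability at least $0.99$,
$$\|Z^{(2)}\|\le C\sqrt{m+n_0},\qquad\max_{|J|\le s}\|X^{(2)}-Z_J^{(2)}\hat\beta_J\|\le C\sqrt{n_0}.$$
On this event, $\|\hat B^{(2)}_\alpha\|\le C\sqrt{1+m/n_0}$ for all members of the list.

Fix a tested pair and let $r=|R|$. Using the trace inner product,
$$
r\,(T-\mathbb ET)=\big\langle\hat B^{(2)}_\alpha\Phi,(\hat B^{(3)}_\alpha-B_\alpha)\Phi\big\rangle+\big\langle B_\alpha\Phi,(\hat B^{(2)}_\alpha-B_\alpha)\Phi\big\rangle .
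$$
By (A.4), the vector $(Y_Z,\Phi^T\rho_\alpha)$ has covariance of bounded norm. Apply (S.2) to each term, conditionally on the second part for the first term. In both cases the matrix $M$ has $r$ columns and norm at most $C\sqrt{1+m/n_0}$. Take $t=rt_0$. On the event above, and outside a set of probability at most $4e^{-rt_0}$,

$$|T-\mathbb ET|\le C\sqrt{1+m/n_0}\,\big(\sqrt{t_0/n_0}+t_0/n_0\big). \tag{A.5}$$

The deviation does not depend on $r$, whereas the failure probability decays exponentially in $r$.

*Step 4: counting.* At most $p^r(2p+1)^{dr}$ signed graphs of degree at most $d$ differ from the truth in exactly $r$ rows. When a grid is used, the whole list has at most $e^{Cp\log p}$ members. In either case, at most $e^{C_1r\ell}$ members differ from the truth in exactly $r$ rows.

Take $t_0=C_1\ell+8$. The total failure probability in (A.5), over the pairs involving $\alpha_0$, is at most $\sum_{r\ge1}8e^{-8r}<0.01$. The right-hand side of (A.5) is at most $\tau$ once $n_0\ge C(\ell+\sqrt{m\ell})$. The four exceptional events used in this proof have total probability at most $0.04$. ∎

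### B. The Construction, and Proof of Theorem 1(b, c)

Assume (L) and $b<2D$. Put $x=\min(1,D/b)\in(1/2,1]$, so that $\theta_0=(2x-1)/(4D)$.

Let $A_0$ and $A_1$ be the adjacency matrices of the circulant graphs on $D$ vertices with differences $\pm1,\dots,\pm d/2$ and $\pm(d/2+1),\dots,\pm d$, respectively. Both graphs are $d$-regular, and $I+A_0+A_1=\mathbf1\mathbf1^T$. On $2D$ outputs, define

$$
S_0=I+\theta_0\begin{pmatrix}I+A_0&0\\0&-I-A_0\end{pmatrix},\qquad S_1=I-\theta_0\begin{pmatrix}A_1&0\\0&-A_1\end{pmatrix},
$$

$$
v_0=\frac1{\sqrt D}\begin{pmatrix}\sqrt x\,\mathbf1\\\sqrt{1-x}\,\mathbf1\end{pmatrix},\qquad v_1=\frac1{\sqrt D}\begin{pmatrix}\sqrt{1-x}\,\mathbf1\\\sqrt x\,\mathbf1\end{pmatrix}.
$$

The two graphs share no edge. Both matrices satisfy (A2), and $\|S_i-I\|\le1/4$. The $v_i$ are unit vectors whose squared entries are at most $x/D\le1/b$.

Direct calculation gives $S_0-S_1=(v_0v_0^T-v_1v_1^T)/4$. Hence

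$$\Omega:=S_i-\tfrac14v_iv_i^T\succeq\tfrac12I$$

does not depend on $i$. Put

$$K_i=S_i-\tfrac18v_iv_i^T,\qquad\lambda_i=(8-v_i^TK_i^{-1}v_i)^{-1/2},\qquad w_i=\lambda_iK_i^{-1}v_i.$$

The spectrum of $K_i$ lies in $[5/8,5/4]$, so $\lambda_i^2\ge1/8$ and $\|w_i\|^2\le2/5$. By the Sherman–Morrison formula,

$$K_i^{-1}+w_iw_i^T=\Omega^{-1}. \tag{B.1}$$

For $u\in\mathbb R^m$, let $\mathcal M_i(u)$ be the model with
$$S_X^*=S_i,\qquad L_X^*=\tfrac18v_iv_i^T,\qquad S^*_{ZX}=0,\qquad L^*_{ZX}=\lambda_iuv_i^T.$$
In this model,

$$Y_X=w_i\,u^TY_Z+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,K_i^{-1}). \tag{B.2}$$

Here and below, any remaining outputs are independent standard Gaussians. The model satisfies (A1)–(A5) provided that

$$u^T\Gamma u\le2,\qquad\min_{|J|\le2s}u^T\Gamma_{|J}u\ge\tfrac12. \tag{B.3}$$

Indeed, the first condition gives $\Sigma_\emptyset\preceq2\Omega^{-1}\preceq4I$ on the $2D$ outputs. The second gives (A5) with $\sigma^2=1/16$.

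*Proof of Theorem 1(b).* The two models with $S_X^*=S_i$, $L_X^*=v_iv_i^T/4$ and no input effects satisfy (A1)–(A4). Both have $K=\Omega$, which proves the first claim.

For the second claim, take $\Gamma=I$ and $u=\mathbf1/\sqrt m$. Condition (B.3) holds because $m\ge4s$. By (B.1), the outputs have distribution $\mathcal N(0,\Omega^{-1})$ under both $\mathcal M_0(u)$ and $\mathcal M_1(u)$. ∎

*Proof of Theorem 1(c).* Now $b\le D$ and $\theta_0=1/(4D)$. On $D$ outputs, let $v=\mathbf1/\sqrt D$, and take $(S_X^*,L_X^*)$ to be either

$$\big(I+\theta_0(I+A_0),\ \tfrac38vv^T\big)\qquad\text{or}\qquad\big(I-\theta_0A_1,\ \tfrac18vv^T\big).$$

These give the same $K\succeq\frac58I$. In both cases take $S^*_{ZX}=0$ and $L^*_{ZX}=uv^T/\sqrt8$, with $u=\mathbf1/\sqrt m$ and $\Gamma=I$. Then $\Sigma_\emptyset\preceq2I$, the leverages are $1/D\le1/b$, and (A5) holds as before. The two models have the same distribution and different graphs. In design (F), the choice $\Gamma=I$ is available for every $n\ge m$, so $n^*=\infty$ there too. ∎

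### C. Proof of Theorem 3

If a prior gives mass at least $1-\epsilon$ to models satisfying (A1)–(A5), then the worst-case error is at least the Bayes error minus $\epsilon$. Competing graphs always receive equal prior weights.

**Part (a).** This is the usual second-moment argument for sparse regression (Verzelen and Villers, 2010; Ingster et al., 2010). We use two outputs, no latent variable and standard Gaussian inputs. Let $w=(1/2,1/2)^T$, and consider two hypotheses.

- Under the first, $Y_X\sim\mathcal N(0,I+ww^T)$ independently of $Y_Z$. There is an edge of weight $-1/6$.
- Under the second, $Y_X=w\,u^TY_Z+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I)$. There is no edge. The vector $u$ has one entry $1/\sqrt s$, placed uniformly at random, in each of $s$ disjoint blocks of size $q=\lfloor m/s\rfloor$.

The hypotheses differ only in the correlation between $w^TY_X$ and $u^TY_Z$, which is either $0$ or $1/\sqrt3$.

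For $\|A\|,\|A'\|<1$, the likelihood ratios of $\mathcal N(0,I+A)$ and $\mathcal N(0,I+A')$ with respect to $\mathcal N(0,I)$ have inner product $\det(I-AA')^{-1/2}$. Let $u'$ be an independent copy of $u$. Since $s\,u^Tu'$ is binomial with parameters $s$ and $1/q$, the $\chi^2$ divergence between the hypotheses satisfies

$$
1+\chi^2=\mathbb E\,(1-u^Tu'/3)^{-n}\le\mathbb E\,e^{nu^Tu'/2}\le\exp\big(se^{n/(2s)}/q\big)\le\exp(2m^{-1/6}).
$$

The last step uses $m\ge s^3$ and $n\le(s/3)\log m$. For large $m$, the Bayes error is therefore at least $1/4$. This settles designs (G) and (W).

For design (F), regard the Gaussian matrix $Z$ as drawn from the prior. Only (A1) can fail, and only if $\|Zu\|^2>6n$. By Markov's inequality this has probability at most $1/6$, and $1/4-1/6>0.05$.

**Part (b).** Draw $g\sim\mathcal N(0,I_n)$ and put $u=Z^+g$. Since $Z$ has rank $n$, we have $Zu=g$. By (B.1) and (B.2), after averaging over $g$ the rows of $X$ are independent $\mathcal N(0,\Omega^{-1})$ under both $\mathcal M_0(u)$ and $\mathcal M_1(u)$. The Bayes error is exactly $1/2$.

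It remains to check (B.3). We have $u^T\Gamma_{|J}u=\|(I-\Pi_J)g\|^2/n$. When $n\ge C's\log m$, (S.1) and a union bound show that, with probability at least $0.99$,
$$\tfrac34n\le\|g\|^2\le2n,\qquad\max_{|J|\le2s}\|\Pi_Jg\|^2\le\tfrac14n.$$
On this event, (B.3) holds.

**Part (c).** Draw $a$ uniformly from the unit sphere of $\mathbb R^m$. For $0<\epsilon<1$, set
$$\Gamma=I-(1-\epsilon)aa^T,\qquad u=a/\sqrt\epsilon.$$
Then $u^T\Gamma u=1$, and
$$u^T\Gamma_{|J}u=1-\epsilon\,a_J^T\Gamma_{JJ}^{-1}a_J\ge1-\frac\epsilon{1-\|a_J\|^2}.$$
Almost surely $\|a_J\|<1$ for all $|J|\le2s$. Hence the probability of (B.3) tends to one as $\epsilon\to0$.

Write $Z=Z^0+\sqrt\epsilon\,ga^T$. Given $a$, the rows of $Z^0$ are independent $\mathcal N(0,I-aa^T)$. The vector $g=Zu$ is standard Gaussian and independent of $(a,Z^0)$. We claim that the law of $(Z,g)$, averaged over $a$, converges in total variation to that of $(Z^0,g)$.

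Condition on $g$, and rotate $\mathbb R^n$ so that $g=\|g\|e_n$. This leaves the law of $Z^0$ unchanged. The first $n-1$ rows of $Z$ and $Z^0$ now coincide, and they span a subspace $\mathcal H$ of dimension $n-1$. Given these rows, rotational invariance makes $a$ uniform on the unit sphere of $\mathcal H^\perp$.

The last row is therefore the sum of a standard Gaussian vector in $\mathcal H$ and an independent, rotationally invariant vector in $\mathcal H^\perp$. The squared length of the latter is distributed as $\chi^2_{m-n}+\epsilon\|g\|^2$ for $Z$, and as $\chi^2_{m-n}$ for $Z^0$. Since $m-n\ge1$, the $\chi^2_{m-n}$ distribution has a density. Continuity of translation in $L^1$, followed by dominated convergence in $g$, proves the claim.

Under $\mathcal M_i(u)$, the matrix $X$ is $gw_i^T$ plus independent noise. For both values of $i$, the law of $(Z,X)$ thus converges in total variation to the same limit. In that limit, $X$ is independent of $Z^0$ and has independent $\mathcal N(0,\Omega^{-1})$ rows. The Bayes error tends to $1/2$.

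**Part (d).** Take $\Gamma=I$ and $N=\lfloor p/(2D)\rfloor$ disjoint blocks of $2D$ outputs. On block $k$, use $\mathcal M_{i_k}(u_k)$. The $i_k$ are uniform on $\{0,1\}$, the $u_k$ are $\mathcal N(0,I/m)$, and all are independent.

Let $U$ have columns $u_k$, and let $U_{J^c}$ be obtained by deleting the rows in $J$. By (S.1), a union bound and our assumption on $m$, with probability at least $0.99$,
$$U^TU\preceq2I,\qquad U_{J^c}^TU_{J^c}\succeq\tfrac12I\quad\text{for all }|J|\le2s.$$
The latent directions of different blocks have disjoint supports. These inequalities therefore imply (A1)–(A5), exactly as (B.3) did.

Given $Z$, the blocks are independent after averaging over the $u_k$. A block in state $i$ is a centred Gaussian vector with covariance
$$C_i=I_n\otimes K_i^{-1}+\frac{ZZ^T}m\otimes w_iw_i^T\succeq\tfrac45I.$$
By (B.1),
$$C_0-C_1=(ZZ^T/m-I)\otimes(w_0w_0^T-w_1w_1^T).$$
We also have $\|w_0w_0^T-w_1w_1^T\|_F^2\le8/25$. Bounding the Kullback–Leibler divergence by its symmetrised version gives

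$$
\mathrm{KL}\le\tfrac12\operatorname{Tr}\big(C_0^{-1}(C_0-C_1)C_1^{-1}(C_0-C_1)\big)\le\tfrac14\|ZZ^T/m-I\|_F^2 .
$$

Now $\mathbb E\|ZZ^T/m-I\|_F^2=n(n+1)/m\le2n^2/m$. By Markov's inequality, with probability at least $0.9$ over $Z$,
$$\mathrm{KL}\le5n^2/m\le\log(2N).$$

The Bretagnolle–Huber inequality states that the Bayes error between two equally likely hypotheses is at least $e^{-\mathrm{KL}}/4$ (Tsybakov, 2009, Chapter 2). On the event above, each block thus has Bayes error at least $1/(8N)$. The posterior factorises over blocks, so all states are guessed correctly with conditional probability at most $(1-1/(8N))^N\le e^{-1/8}$. The graph determines all the states, so the worst-case error is at least
$$0.9\,(1-e^{-1/8})-0.01>0.05.\qquad∎$$

### D. Proof of Proposition 5

Put $f(S,L)=\gamma\|S\|_1+\|L\|_*$ and $\zeta=\sqrt{k(d+1)}$. We first show that $(S^*,L^*)$ is the unique minimiser of $f$ among pairs with $S-L=S^*-L^*$.

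For $\Delta\ne0$, let $\Delta^\perp=(I-UU^T)\Delta(I-P)$, noting that $P=VV^T$. Let $N$ equal $\operatorname{sign}\Delta$ on the support of $S^*$ and zero elsewhere, so that $\|N\|\le\zeta$. The entries of $NP+UU^TN-UU^TNP$ have magnitude at most
$$\nu=(d+1)/b+k\omega^2+\omega\zeta/\sqrt b.$$
Hence $\langle N,\Delta\rangle\le\nu\|\Delta\|_1+\zeta\|\Delta^\perp\|_*$. Also $\|UV^T\|_\infty\le\omega/\sqrt b$. The triangle inequality and the subgradient inequality for the nuclear norm give

$$
\begin{aligned}
f(S^*+\Delta,L^*+\Delta)-f(S^*,L^*)&\ge\gamma\big(\|\Delta\|_1-2\langle N,\Delta\rangle\big)+\langle UV^T,\Delta\rangle+\|\Delta^\perp\|_*\\
&\ge\gamma\big(1-2\nu-2\omega\zeta/\sqrt b\big)\|\Delta\|_1,
\end{aligned}
$$

where we used $2\gamma\zeta=1$. The last bracket equals $1-2\big(\sqrt{(d+1)/b}+\omega\sqrt k\big)^2$, which is positive by (4.1).

Now let $g_n\ge0$ be the negative log-likelihood per sample minus its minimum, as a function of $S-L$. The model is a regular Gaussian linear model of fixed dimension. Thus $g_n(S^*-L^*)=O_P(1/n)$. The convex functions $g_n$ converge locally uniformly, in probability, to a function that vanishes only at $S^*-L^*$.

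Comparing the objective at the estimator and at the truth gives
$$g_n(\hat S-\hat L)+\lambda_nf(\hat S,\hat L)\le O_P(1/n)+\lambda_nf(S^*,L^*).$$
Since $\lambda_n\to0$, this forces $\hat S-\hat L\to S^*-L^*$ in probability. Since $n\lambda_n\to\infty$, it also gives $f(\hat S,\hat L)\le f(S^*,L^*)+o_P(1)$. The sublevel sets of $f$ are compact, so the uniqueness shown above completes the proof. ∎

## References

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econom. Statist.* 13.

Candès, E. J. and Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inform. Theory* 51.

Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.* 40.

Chandrasekaran, V., Sanghavi, S., Parrilo, P. A. and Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* 21.

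Chiang, K.-Y., Hsieh, C.-J. and Dhillon, I. S. (2016). Robust principal component analysis with side information. *ICML*.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.

Frot, B., Jostins, L. and McVean, G. (2015). Graphical model selection for Gaussian conditional random fields in the presence of latent variables. arXiv:1512.06412.

Hsu, D., Kakade, S. M. and Zhang, T. (2011). Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inform. Theory* 57; arXiv:1011.1518.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *J. Amer. Statist. Assoc.* 111.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*; arXiv:1805.01626.

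Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.

Peng, C. and Shen, X. (2026). Robust latent variable graphical models: exact recovery and fundamental limits. arXiv:2610.27010.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Verzelen, N. and Villers, F. (2010). Goodness-of-fit tests for high-dimensional Gaussian linear models. *Ann. Statist.* 38.
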